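# A short proof of the strong limit theorem for the oscillation modulus of the multivariate empirical process

Claude

*Autonomous unpublished manuscript*

*Abstract:* Einmahl and Ruymgaart (1987) found the a.s. behavior of the oscillation modulus of the multivariate empirical process, taken over rectangles of volume at most $a_n\to0$, in five regimes for $a_n$. We give a short, self-contained proof of their theorem. The sample is embedded in a Poisson process in which the sample size is one more coordinate. The upper bounds then come from Doob's inequality and a single convergent series, and the lower bounds from the independence of counts in disjoint boxes. The observations are assumed i.i.d. with a bounded density on the unit cube. The continuity of the density and the monotonicity conditions on $a_n$ in the original statement are not needed.

*Keywords:* oscillation modulus, multivariate empirical process, Poisson embedding, Doob's inequality.

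## 1. Introduction

The theorem of Einmahl and Ruymgaart (1987, Theorem 3.1) describes the oscillations of the empirical process in five regimes (a)–(e), ranging from a law of the iterated logarithm to integer limits. Their upper bounds rest on two maximal inequalities, a conditioning inequality, a covering, and a blocking argument for each regime. Their lower bounds in (a)–(d) are taken from Mason, Shorack and Wellner (1983), Stute (1982), Komlós, Major and Tusnády (1975) and the 1984 version of Alexander (1987), respectively. Later work, such as Mason (2004) and Giné and Koltchinskii (2006), obtains related results for general classes of functions by means of entropy bounds and Talagrand's inequality.

Here we prove the whole theorem, including the lower bounds, without using any result from empirical process theory. The simplification has three sources. The sample size is treated exactly like a spatial coordinate. One family of boxes serves for all volumes at once. One norming function, used in both directions, covers the five regimes. Section 2 contains two elementary inequalities, Section 3 the theorem and its proof, and Section 4 a comparison with the original argument.

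The individual devices are known. Poissonization goes back to Kac (1949). Applying Doob's inequality one coordinate at a time is the method of Wichura (1969) and Cairoli (1970), and treating the two ends of an edge separately corresponds to the doubling of the dimension in Einmahl and Ruymgaart (1987). That paper also uses coverings with small relative error and, in case (e), the standard method of disjoint cells. For dyadic approximating families and thresholds that depend on the scale, see Dümbgen and Spokoiny (2001), Arias-Castro, Donoho and Huo (2005) and Walther (2010).

We now fix the notation. Let $I=[0,1]$ and $d\in\mathbb N$. A *box* is a product of compact, possibly degenerate, intervals, and $|B|$ is the volume of a box $B$. Boxes in $I^d$ are called *rectangles*. The integer part of $x$ is $[x]$. Throughout, $X_1,X_2,\dots$ are i.i.d. in $I^d$, and their distribution $F$ has a density $f$ with $M=\operatorname{ess\,sup}f<\infty$. For a rectangle $R$ put

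$$N_n(R)=\#\{i\le n: X_i\in R\},\qquad S_n(R)=N_n(R)-nF(R).$$

The one-sided and two-sided oscillation moduli are

$$\omega^\pm_{n,F}(a)=n^{-1/2}\sup_{|R|\le a}\pm S_n(R),\qquad \omega_{n,F}=\max(\omega^+_{n,F},\omega^-_{n,F}). \tag{1.1}$$

Finally we describe the embedding. On an enlarged probability space let $T_1<T_2<\cdots$ be the partial sums of i.i.d. standard exponential r.v.'s, independent of the $X_i$. By the marking theorem (Kingman (1993, Section 5.2)), the points $(T_i,X_i)$ form a Poisson process $\Pi$ on $[0,\infty)\times I^d$ with mean measure $\nu=dt\times F$. Write $Z=\Pi-\nu$. Then

$$N_n(R)=\Pi([0,T_n]\times R),\qquad S_n(R)=Z([0,T_n]\times R)+(T_n-n)F(R), \tag{1.2}$$

and the classical law of the iterated logarithm gives

$$T_n-n=O\big((n\log\log n)^{1/2}\big)\quad\text{a.s.} \tag{1.3}$$

## 2. Two inequalities for the Poisson process

For $\mu,L>0$ and either sign, define

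$$b^\pm(\mu,L)=\inf_{\theta>0}\ \frac{L+\mu(e^{\pm\theta}-1\mp\theta)}{\theta}. \tag{2.1}$$

These functions are nondecreasing in each argument, and $b^\pm(r\mu,rL)=r\,b^\pm(\mu,L)$ for $r>0$. In particular, asymptotically equivalent arguments give asymptotically equivalent values.

Let $h(\beta)=\beta\log\beta-\beta+1$, with $h(0)=1$. This function decreases on $[0,1]$ and increases on $[1,\infty)$. For $x>0$ let $\beta_x^+>1$ and $\beta_x^-<1$ be the roots of $h(\beta)=1/x$, with the convention $\beta_x^-=0$ for $x\le1$. Differentiating in (2.1) and substituting $\beta=e^{\pm\theta}$ gives

$$b^\pm(\mu,L)=\mu\,|\beta^\pm_{\mu/L}-1|. \tag{2.2}$$

(For the minus sign and $\mu\le L$, the infimum is approached as $\theta\to\infty$.) Since $h(\beta)\sim\frac12(\beta-1)^2$ at $1$ and $h(\beta)\sim\beta\log\beta$ at infinity,

$$b^\pm(\mu,L)\sim(2\mu L)^{1/2}\ \text{ as } L/\mu\to0,\qquad b^+(\mu,L)\sim\frac{L}{\log(L/\mu)}\ \text{ as } L/\mu\to\infty. \tag{2.3}$$

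From $h(\beta)\le(\beta-1)^2$ and $e^{-\theta}+\theta\le e^\theta-\theta$ we also get

$$\min\big(\mu,(\mu L)^{1/2}\big)\le b^-(\mu,L)\le\min\big(\mu,b^+(\mu,L)\big). \tag{2.4}$$

**Inequality 2.1.** *Let $\mu,L>0$, and let $Q\subset[0,\infty)\times I^d$ be a box with $\nu(Q)\le\mu$. Then, for either sign and with the supremum taken over boxes,*

$$P\Big(\sup_{B\subset Q}\pm Z(B)>b^\pm(\mu,L)\Big)\le16^{d+1}e^{-L}. \tag{2.5}$$

**Proof.** Let $\mathcal C$ be a finite family of Borel subsets of $Q$, and let $H_1\subset\dots\subset H_m$ be half-spaces with $Q\subset H_m$. For each $C\in\mathcal C$, the sequence $Z(C\cap H_i)$ is a martingale for the filtration generated by the restrictions of $\Pi$ to the $H_i$. So for real $\theta$ the sequence $V_i=\max_{C}\exp(\frac12\theta Z(C\cap H_i))$ is a nonnegative submartingale. Doob's inequality $E\max_iV_i^2\le4EV_m^2$ reads

$$E\max_{C,\,i}e^{\theta Z(C\cap H_i)}\le4\,E\max_{C}e^{\theta Z(C)}. \tag{2.6}$$

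Divide each edge of $Q$ into $2^l$ equal parts. Starting from $\mathcal C=\{Q\}$, apply (2.6) twice for each of the $d+1$ coordinates, each time replacing $\mathcal C$ by $\{C\cap H_i\}$. Use first the half-spaces $\{x_j\le u\}$ and then the half-spaces $\{x_j\ge u\}$, where $u$ runs through the grid values. The final family contains all grid boxes in $Q$.

Every box $B\subset Q$ is a decreasing limit of grid boxes $B_l$, and $Z(B_l)\to Z(B)$. Hence, by monotone convergence as $l\to\infty$,

$$E\sup_{B\subset Q}e^{\theta Z(B)}\le16^{d+1}Ee^{\theta Z(Q)}\le16^{d+1}\exp\big(\mu(e^\theta-1-\theta)\big).$$

By Markov's inequality, (2.5) holds with $b^\pm(\mu,L)$ replaced by any of the quotients in (2.1). Let these decrease to their infimum. □

The same level $b^\pm$ also gives a bound in the opposite direction.

**Inequality 2.2.** *Let $Y$ be Poisson with mean $\mu>0$, let $L>0$ and $\rho\in(0,1)$, and put $b=b^\pm(\mu,L)$ for either sign. Then*

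$$P\big(\pm(Y-\mu)\ge\rho b\big)\ge\frac{(1-\rho)b-1}{e\,(1+\mu+b)^{1/2}}\;e^{-L}. \tag{2.7}$$

**Proof.** At least $(1-\rho)b-1$ integers $j$ satisfy $\rho b\le\pm(j-\mu)\le b$. For each of them, $j/\mu$ lies between $1$ and $\beta^\pm_{\mu/L}$ by (2.2). Thus $0\le j\le\mu+b$ and $\mu h(j/\mu)\le L$. Stirling's bound $j!\le e(1+j)^{1/2}(j/e)^j$ gives

$$P(Y=j)\ge\frac{e^{-\mu h(j/\mu)}}{e\,(1+j)^{1/2}}\ge\frac{e^{-L}}{e\,(1+\mu+b)^{1/2}}.$$

Summing over these $j$ proves (2.7). □

## 3. Application to the oscillation modulus

In this section $a_n\in(0,1)$ and $a_n\to0$. For $n\ge3$ we write

$$W_n=n^{1/2}\omega_{n,F}(a_n),\qquad W_n^\pm=n^{1/2}\omega^\pm_{n,F}(a_n),$$

$$\mu_n=Mna_n,\qquad L_n=\log(1/a_n)+\log\log n,\qquad b_n^\pm=b^\pm(\mu_n,L_n).$$

Auxiliary parameters always tend to their limits along sequences, so that only countably many null sets occur. We begin with a covering, followed by an upper and a lower bound for the Poisson process.

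**Lemma 3.1.** *For each $r>1$ there is a countable family $\mathcal Q$ of nondegenerate boxes in $I^{d+1}$ with $\sum_{Q\in\mathcal Q}|Q|^r<\infty$ and the following property. For all $v\in(0,1]$, every box in $I^{d+1}$ of volume at most $v$ lies in some $Q\in\mathcal Q$ with $v\le|Q|\le rv$.*

**Proof.** Choose $m\in\mathbb N$ with $(1+4/m)^{d+1}\le r$. Let $\mathcal D$ consist of the intervals $[i2^{-l},j2^{-l}]\subset I$, where $i,j,l\in\mathbb N_0$ and $0<j-i\le m+2$. Let $\mathcal Q$ consist of the products of $d+1$ such intervals. Then

$$\sum_{Q\in\mathcal Q}|Q|^r=\Big(\sum_{D\in\mathcal D}|D|^r\Big)^{d+1}\le\Big((m+2)^{1+r}\sum_{l\ge0}2^{l(1-r)}\Big)^{d+1}<\infty.$$

Enlarge the given box within $I^{d+1}$ until its volume is exactly $v$. For an edge of length $x$, choose $l\ge0$ with $m/2<2^lx\le m$, and round the endpoints outward to multiples of $2^{-l}$. The resulting interval belongs to $\mathcal D$ and has length at most $x+2^{1-l}\le(1+4/m)x$. The product of the rounded edges is the required $Q$. □

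**Lemma 3.2.** *Fix $\lambda\in(0,2]$, and let $\mathcal B_n(\lambda)$ be the class of boxes in $[0,2n]\times I^d$ of volume at most $\lambda na_n$. For either sign,*

$$\sup_{B\in\mathcal B_n(\lambda)}\pm Z(B)\le(1+o(1))\,b^\pm(\lambda\mu_n,L_n)\quad\text{a.s.} \tag{3.1}$$

**Proof.** Fix $r>1$ and take $\mathcal Q$ from Lemma 3.1. For $Q\in\mathcal Q$ and $k\ge2$, let $Q_k$ be the image of $Q$ under $(t,x)\mapsto(2^kt,x)$. By Inequality 2.1, the bound

$$\sup_{B\subset Q_k}\pm Z(B)\le b^\pm\big(M2^k|Q|,\ r\log(k/|Q|)\big)$$

fails with probability at most $16^{d+1}k^{-r}|Q|^r$. These probabilities are summable over all pairs $(k,Q)$. So, almost surely, the bound holds for all large $k$ and all $Q$ simultaneously.

Given $n$, choose $k$ with $2n\le2^k<4n$, and put $v=\lambda na_n2^{-k}\le1$. Each $B\in\mathcal B_n(\lambda)$ lies in some $Q_k$ with $v\le|Q|\le rv$. Hence, for large $n$,

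$$\sup_{B\in\mathcal B_n(\lambda)}\pm Z(B)\le b^\pm\big(r\lambda\mu_n,\ r\log(k/v)\big)\sim r\,b^\pm(\lambda\mu_n,L_n),$$

because $\log(k/v)=L_n+O(1)$ and $L_n\to\infty$. Let $r\downarrow1$. □

For the lower bound fix $\delta\in(0,\frac12)$, and put

$$\rho=(1-2\delta)^2,\qquad J_n=[\delta n,(1-\delta)n].$$

Given sets $A_n\subset\mathbb N_0$, call $n$ *good* if some rectangle $R$ satisfies

$$|R|\le a_n,\qquad\nu(J_n\times R)=\rho\mu_n,\qquad\Pi(J_n\times R)\in A_n. \tag{3.2}$$

**Lemma 3.3.** *Let $Y_n$ be Poisson with mean $\rho\mu_n$, and put $q_n=P(Y_n\in A_n)/a_n$.*

(i) *If $q_n/\log n\to\infty$, then a.s. all large $n$ are good.*

(ii) *If $\liminf q_n\log n>0$, then a.s. infinitely many $n$ are good.*

**Proof.** Put $M'=(1-2\delta)M$, and choose a rectangle $G$ with $F(G)>M'|G|$. Its existence is clear for continuous $f$, and follows in general from Lebesgue's differentiation theorem. Using hyperplanes orthogonal to the first axis, cut $[F(G)/(M'a_n)]$ nonoverlapping slabs of $F$-measure $M'a_n$ from $G$. At most $|G|/a_n$ of them have volume exceeding $a_n$, and we discard those. For some $\gamma>0$ and all large $n$, at least $\gamma/a_n$ slabs $R$ remain. Their counts $\Pi(J_n\times R)$ are independent copies of $Y_n$.

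The probability that none of these counts lies in $A_n$ is at most $e^{-\gamma q_n}$. Under (i) this is summable in $n$.

For (ii), take $n=k!$ with $k$ large. The intervals $J_{k!}$ are then disjoint, so the events $\{\Pi(J_n\times R)\in A_n\}$, for all these $n$ and all their slabs, are independent. Their probabilities add up to at least $\gamma\sum_kq_{k!}$, which is infinite because $\log k!\le k\log k$. By the Borel–Cantelli lemma infinitely many of them occur, and each $n$ accounts for only finitely many. □

The next result is Theorem 3.1 of Einmahl and Ruymgaart (1987). They assume in addition that $f$ is continuous, that $a_n\downarrow$, that $na_n\uparrow$ in (a) and (b), and that $n^2a_n\uparrow$ in (d).

**Theorem 3.1.** *Let $F$ have a density on $I^d$ with essential supremum $M<\infty$. Let $a_n\in(0,1)$ tend to $0$, and put $W_n=n^{1/2}\omega_{n,F}(a_n)$. The following hold almost surely.*

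(a) *If $\log(1/a_n)/\log\log n\to c\in[0,\infty)$, then*

$$\limsup_{n\to\infty}\frac{W_n}{(na_n\log\log n)^{1/2}}=(2(1+c)M)^{1/2}.$$

(b) *If $\log(1/a_n)/\log\log n\to\infty$ and $na_n/\log n\to\infty$, then*

$$\lim_{n\to\infty}\frac{W_n}{(na_n\log(1/a_n))^{1/2}}=(2M)^{1/2}.$$

(c) *If $na_n/\log n\to c\in(0,\infty)$, then*

$$\lim_{n\to\infty}\frac{W_n}{\log n}=cM(\beta^+_{cM}-1).$$

(d) *If $na_n/\log n\to0$ and $\log(1/a_n)/\log n\to1$, then*

$$\lim_{n\to\infty}\frac{W_n\log\big((\log n)/(na_n)\big)}{\log n}=1.$$

(e) *Let $c\in(1,\infty)$. If $a_n=n^{-c}$, then*

$$\limsup_{n\to\infty}W_n=[c/(c-1)].$$

*If $c/(c-1)\notin\mathbb N$ and $\log(1/a_n)/\log n\to c$, then $\lim W_n=[c/(c-1)]$.*

**Proof.** *The norming constants.* The hypotheses, together with (2.2) and (2.3), give the following asymptotic values.

| Case | $L_n\sim$ | $L_n/\mu_n\to$ | Norming constant |
|---|---|---|---|
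| (a) | $(1+c)\log\log n$ | $0$ | $b_n^\pm\sim(2(1+c)Mna_n\log\log n)^{1/2}$ |
| (b) | $\log(1/a_n)$ | $0$ | $b_n^\pm\sim(2Mna_n\log(1/a_n))^{1/2}$ |
| (c) | $\log n$ | $1/(cM)$ | $b_n^\pm\sim\pm cM(\beta^\pm_{cM}-1)\log n$ |
| (d) | $\log n$ | $\infty$ | $b_n^+\sim(\log n)/\log((\log n)/(na_n))$ |
| (e) | $c\log n$ | $\infty$ | $b_n^+\to c/(c-1)$ |

Thus (a) asserts that $\limsup W_n/b_n^+=1$, and (b)–(d) assert that $W_n/b_n^+\to1$.

*Upper bounds.* For $|R|\le a_n$, the last term in (1.2) is at most $Ma_n|T_n-n|$ in absolute value. By (1.3) and $a_n\to0$, this is a.s. both $o(\mu_n)$ and $o((\mu_nL_n)^{1/2})$. By (2.4), therefore,

$$S_n(R)=Z([0,T_n]\times R)+o(b_n^\pm)\quad\text{a.s., uniformly in }|R|\le a_n. \tag{3.3}$$

For $\lambda\in(1,2]$ and large $n$, all these boxes $[0,T_n]\times R$ belong to $\mathcal B_n(\lambda)$. Also $b^\pm(\lambda\mu_n,L_n)\le\lambda b_n^\pm$. Applying Lemma 3.2 and letting $\lambda\downarrow1$, we obtain

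$$\limsup_{n\to\infty}W_n^\pm/b_n^\pm\le1\quad\text{a.s.} \tag{3.4}$$

Since $b_n^-\le b_n^+$, this proves the upper bounds in (a)–(d). In (e) it gives $\limsup W_n\le c/(c-1)$. There $W_n$ differs from the integer $\max_{|R|\le a_n}N_n(R)$ by at most $\mu_n\to0$, so $\limsup W_n\le[c/(c-1)]$.

*Lower bounds in (a)–(d).* We allow either sign in (a)–(c) and take the upper sign in (d). Two properties of the norming constants are needed:

$$\frac{b_n^\pm}{(1+\mu_n)^{1/2}}\to\infty,\qquad\kappa(\lambda):=\lim_{n\to\infty}\frac{b^\mp(\lambda\mu_n,L_n)}{b_n^\pm}\to0\ \text{ as }\lambda\downarrow0. \tag{3.5}$$

In (a)–(c) the first follows from (2.4), since $\mu_n,L_n\to\infty$. The second follows from (2.3), since $\kappa(\lambda)=\lambda^{1/2}$ in (a) and (b), and $\kappa(\lambda)=b^\mp(\lambda cM,1)/b^\pm(cM,1)$ in (c). In (d) we have $b_n^+/\mu_n\to\infty$ by (2.2), and $b_n^+\to\infty$ because $\log((\log n)/(na_n))=o(\log n)$. Together with $b^-(\lambda\mu_n,L_n)\le\lambda\mu_n$, this gives both properties.

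In Lemma 3.3 take $A_n=\{j\in\mathbb N_0:\pm(j-\rho\mu_n)\ge\rho^2b_n^\pm\}$. Apply Inequality 2.2 with $\mu=\rho\mu_n$ and $L=\rho L_n$, so that $b=\rho b_n^\pm$. By (3.5) the fraction in (2.7) tends to infinity. Hence, for large $n$,

$$q_n\ge e^{-\rho L_n}/a_n=(1/a_n)^{1-\rho}(\log n)^{-\rho}.$$

So, almost surely, infinitely many $n$ are good in case (a). In (b)–(d), where $\log(1/a_n)/\log\log n\to\infty$, all large $n$ are good.

Let $n$ be good and so large that $|T_n-n|\le\delta n$. Take $R$ as in (3.2), so that $\pm Z(J_n\times R)\ge\rho^2b_n^\pm$. The box $[0,T_n]\times R$ is the union of $J_n\times R$ and the two boxes

$$[0,\delta n]\times R,\qquad[(1-\delta)n,T_n]\times R,$$

both of which belong to $\mathcal B_n(2\delta)$. Almost surely no $T_i$ equals $\delta n$ or $(1-\delta)n$, so $Z$ is additive over the three pieces. By (3.3), and Lemma 3.2 with the opposite sign,

$$W_n^\pm\ge\pm S_n(R)\ge\big(\rho^2-2\kappa(2\delta)-o(1)\big)\,b_n^\pm \tag{3.6}$$

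along the good $n$. As $\delta\downarrow0$ we have $\rho^2-2\kappa(2\delta)\to1$. This proves (a)–(d).

*Lower bounds in (e).* Put $j=[c/(c-1)]$, and take $\delta=\frac14$ and $A_n=\{j\}$. Since $\mu_n\to0$,

$$q_n\sim\frac{(\rho M)^j}{j!}\,n^ja_n^{j-1}.$$

If $a_n=n^{-c}$, then $n^ja_n^{j-1}=n^{c-j(c-1)}\ge1$, and Lemma 3.3(ii) applies. If $c/(c-1)\notin\mathbb N$ and $a_n=n^{-c+o(1)}$, then $q_n=n^{c-j(c-1)+o(1)}$ with $c-j(c-1)>0$, and Lemma 3.3(i) applies. For large good $n$ we have $J_n\subset[0,T_n]$, so the rectangle in (3.2) has $N_n(R)\ge j$. Hence $W_n^+\ge j-\mu_n$, which proves both assertions. □

The one-sided results of Einmahl and Ruymgaart (1987, Theorem 3.2) follow as well. The last assertion below is a precise form of the degeneracy that they note in (d) and (e).

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, all five statements hold with $W_n^+$ in place of $W_n$, and* (a) *and* (b) *hold with $W_n^-$ in place of $W_n$. In case* (c), *$W_n^-/\log n\to cM(1-\beta^-_{cM})$ a.s. In cases* (d) *and* (e), *$W_n^-/(Mna_n)\to1$ a.s.*

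**Proof.** Everything except the last assertion was obtained in the preceding proof. Trivially $W_n^-\le\mu_n$. In (d) and (e) we have $\mu_n=o(\log n)$ and $1/a_n\ge n^{1-o(1)}$. Consider the slabs $R$ from the proof of Lemma 3.3. The probability that all the boxes $[0,2n]\times R$ contain a point of $\Pi$ is at most $\exp(-\gamma e^{-2\mu_n}/a_n)$, which is below $\exp(-n^{1/2})$ for large $n$. Since $T_n\le2n$ eventually, almost surely for all large $n$ some slab has $N_n(R)=0$. Then $W_n^-\ge(1-2\delta)\mu_n$. Let $\delta\downarrow0$. □

## 4. Brief comparison with the original proof

### 4.1. Maximal inequalities

The original argument uses the multiparameter inequality of Klesov (1983) in space, a conditioning inequality to return from the Poisson process to the sample, and a second maximal inequality over the sample size. Here (2.6) handles space and sample size alike, and the return to the sample is the identity (1.2).

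### 4.2. Blocking

The series in Lemma 3.2 does not involve $a_n$. As a result, (3.4) holds for every sequence $a_n\to0$, and no blocking argument has to be adapted to the separate regimes. Values of $a_n$ at different indices are never compared, which is why the monotonicity conditions disappear.

### 4.3. Lower bounds and the density

Inequality 2.2 and Lemma 3.3 replace the four results quoted for (a)–(d), as well as the multinomial inequality of Mallows (1968) used for (e). No reduction to the uniform distribution is required. The density enters only through the bound $F(R)\le M|R|$ and the choice of the rectangle $G$.

## References

Alexander, K.S. (1987), Rates of growth and sample moduli for weighted empirical processes indexed by sets, *Probab. Theory Related Fields* **75**, 379–423.

Arias-Castro, E., D.L. Donoho and X. Huo (2005), Near-optimal detection of geometric objects by fast multiscale methods, *IEEE Trans. Inform. Theory* **51**, 2402–2425.

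Cairoli, R. (1970), Une inégalité pour martingales à indices multiples et ses applications, in: *Séminaire de Probabilités IV*, Lecture Notes in Math. **124** (Springer, Berlin), 1–27.

Dümbgen, L. and V.G. Spokoiny (2001), Multiscale testing of qualitative hypotheses, *Ann. Statist.* **29**, 124–152.

Einmahl, J.H.J. and F.H. Ruymgaart (1987), The almost sure behavior of the oscillation modulus of the multivariate empirical process, *Statist. Probab. Lett.* **6**, 87–96.

Giné, E. and V. Koltchinskii (2006), Concentration inequalities and asymptotic results for ratio type empirical processes, *Ann. Probab.* **34**, 1143–1216.

Kac, M. (1949), On deviations between theoretical and empirical distributions, *Proc. Nat. Acad. Sci. USA* **35**, 252–257.

Kingman, J.F.C. (1993), *Poisson Processes* (Oxford University Press, Oxford).

Klesov, O.I. (1983), The law of the iterated logarithm for multiple sums, *Theory Probab. Math. Statist.* **27**, 65–72.

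Komlós, J., P. Major and G. Tusnády (1975), Weak convergence and embedding, in: *Limit Theorems of Probability Theory*, Colloq. Math. Soc. János Bolyai (North-Holland, Amsterdam), 149–165.

Mallows, C.L. (1968), An inequality involving multinomial probabilities, *Biometrika* **55**, 422–424.

Mason, D.M. (2004), A uniform functional law of the logarithm for the local empirical process, *Ann. Probab.* **32**, 1391–1418.

Mason, D.M., G.R. Shorack and J.A. Wellner (1983), Strong limit theorems for oscillation moduli of the uniform empirical process, *Z. Wahrsch. Verw. Gebiete* **65**, 83–97.

Stute, W. (1982), The oscillation behavior of empirical processes, *Ann. Probab.* **10**, 86–107.

Walther, G. (2010), Optimal and fast detection of spatial clusters with scan statistics, *Ann. Statist.* **38**, 1010–1033.

Wichura, M.J. (1969), Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters, *Ann. Math. Statist.* **40**, 681–687.
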